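# Single and Averaged Polyhedral Supersets for the Perturbed Projection Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how many half-spaces are needed to reproduce the projection onto a compact convex set $C\subset R^n$, $n\ge 2$, with error at most $\varepsilon$ on a ball that has $C$ in its interior. This error enters the convergence theorem of the perturbed projection method for the multiple-sets split feasibility problem. For a single polyhedral superset we prove, with no smoothness assumption, that the number is $(\mathcal A(C)+o(1))\varepsilon^{-(n-1)}$. We give an integral formula for $\mathcal A(C)$ and show that the concentric ball of half the radius is its only maximizer. If the projections onto several supersets are averaged, then a total of $O(\varepsilon^{-(n+1)/2}\log(1/\varepsilon))$ half-spaces suffices for $C^3$ bodies of positive curvature, and $O(\varepsilon^{-(2n-1)/4})$ suffices for balls. In the plane the last order, $\varepsilon^{-3/4}$, is optimal.

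## 1 Introduction

### 1.1 The price of a perturbed projection

Given closed convex sets $\Omega,C_1,\dots,C_t$ in one Euclidean space, closed convex sets $Q_1,\dots,Q_r$ in another, and a matrix $A$, the constrained *multiple-sets split feasibility problem* asks for a point $x\in\Omega\cap\bigcap_iC_i$ with $Ax\in\bigcap_jQ_j$. Its weighted least-squares solutions are the fixed points of

$$N(x)=P_\Omega\Big(x+s\sum_i\alpha_i(P_{C_i}x-x)+s\sum_j\beta_jA^T(P_{Q_j}Ax-Ax)\Big).\tag{1}$$

Here $P$ denotes orthogonal projection, the weights are positive, and $0<s<2/(\sum_i\alpha_i+\|A\|^2\sum_j\beta_j)$.

Censor, Motova and Segal [7], building on [15, 17], replace each set $C$ of the problem at step $k$ by a simpler superset $K_k$. This turns $N$ into an operator $N_k$, and they iterate $x^{k+1}=(1-\tau_k)x^k+\tau_kN_k(x^k)$. Their convergence theorem [7, Theorem 15] requires, for every $\rho>0$, that

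$$\sum_k\tau_k\,d_\rho(K_k,C)<\infty,\qquad d_\rho(K,C):=\sup_{\|x\|\le\rho}\|P_Kx-P_Cx\|.\tag{2}$$

They do not examine what such supersets cost. The obvious candidates are polyhedra, and we count their half-spaces. Since (1) accommodates any number of weighted sets, a set can also be replaced by several supersets that share its weight.

Throughout, $n\ge2$, $m:=n-1$, $\rho$ is fixed, and $C\subset R^n$ is a nonempty compact convex subset of $\{\|x\|<\rho\}$.

**Definition 1** *(i) $M(C,\varepsilon)$ is the least number of half-spaces whose intersection $K$ contains $C$ and satisfies $d_\rho(K,C)\le\varepsilon$.*

*(ii) $\overline M(C,\varepsilon)$ is the least total number of half-spaces, counted with repetitions, in a finite family of polyhedra $K_i\supseteq C$ such that some convex combination of the $P_{K_i}$ is within $\varepsilon$ of $P_C$ on $\{\|x\|\le\rho\}$.*

In Section 2 we prove that $\varepsilon^mM(C,\varepsilon)$ has a limit for every $C$, identify the limit, and maximize it over $C$. For sets with a positive limit this tells exactly which polyhedral budgets are compatible with (2).

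In Section 3 we show that averaging lowers the order of growth. It does so for balls in every dimension, and for all $C^3$ bodies of positive curvature when $n\ge4$.

The Appendix contains a matching lower bound for the disc. For $n\ge3$ we leave a gap in the exponent of $\overline M$, of $1/4$ for balls and of $1$ for the other bodies just mentioned. Our lower bounds concern the accuracy of the projections; we do not claim that (2) is necessary for convergence.

### 1.2 Earlier work on approximation by polytopes

Dudley [9] and Bronshtein and Ivanov [5] obtained Hausdorff error $h$ with $O(h^{-m/2})$ facets or vertices, by projecting a net of a surrounding sphere onto $C$. Projections depend on the set in a $1/2$-Hölder manner (Daniel [8]), so $M(C,\varepsilon)=O(\varepsilon^{-m})$. We know of no finer result for $d_\rho$, nor of any approximation theorem for averages. Bauschke, Bui and Wang [1] determined when an average of projections is exactly a projection.

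For the Hausdorff distance and smooth bodies, exact asymptotics are due to Schneider [16], Gruber [10] and Böröczky [4]; see the survey [11]. Their formula involves one universal constant, the density of the thinnest covering of $R^m$ by balls. The distance $d_\rho$ also sees the directions of the facets, and that constant has to be replaced by a nonconstant function of an ellipsoid. A similar dependence on shape occurs for finite elements in Sobolev norms, see Mirebeau [12].

Section 3 borrows Maurey's sampling argument [13] and the nesting of planar polygons used by Ben-Tal and Nemirovski [3]. Unlike [3], we allow no auxiliary variables. The Appendix is in the spirit of the Fourier method of discrepancy theory [2].

## 2 A single superset

We write $B$ for the unit ball of the space in question, $|U|$ for volume in $R^m$, and $\omega_m$ for the volume of the unit ball of $R^m$. Let $\Sigma:=\{\|x\|=\rho\}$, with surface measure $\sigma$.

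For $x\notin C$, let $\nu(x)$ be the unit vector along $x-P_Cx$. The *normal ray* $P_Cx+R_+\nu(x)$ meets $\Sigma$ exactly once. For $\gamma\ge0$ put

$$H(x,\gamma):=\{w\mid\langle x-P_Cx,\,w-P_Cx\rangle\le\gamma\}\supseteq C.$$

The first lemma collects standard facts; compare [6, 8].

**Lemma 2** *Let $K\supseteq C$ be closed and convex, and let $e:=P_K-P_C$.*

*(i) The map $e$ is nonexpansive. If $K\subseteq H(x,0)$, it vanishes on the normal ray through $x$.*

*(ii) $d_\rho(K,C)=\max_\Sigma\|e\|$. For each $\rho'$ we have $d_{\rho'}(K,C)\le c\,d_\rho(K,C)$, with $c$ independent of $K$.*

*(iii) $\|e(x)\|^2\le\langle x-P_Cx,e(x)\rangle$. If $K\subseteq C+hB$, the right-hand side is at most $h\operatorname{dist}(x,C)$.*

**Proof.** (i) The map $e$ is half the difference of the nonexpansive maps $2P_K-I$ and $2P_C-I$. On the ray, $C$ and $H(x,0)$ have the same nearest point.

(ii) Let $e_\tau$ be the value of $e$ at distance $\tau$ along a normal ray with direction $\nu$. The vector $\nu-e_\tau/\tau$ is normal to $K$ at the corresponding projection. Monotonicity of the normal cone and the Cauchy–Schwarz inequality give

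$$(\|e_\tau\|/\tau-\|e_{\tau'}\|/\tau')(\|e_\tau\|-\|e_{\tau'}\|)\le0 .$$

So $\|e_\tau\|$ is nondecreasing and $\|e_\tau\|/\tau$ is nonincreasing. Since $e=0$ on $C$, both claims follow.

(iii) Expand $\langle x-P_Kx,P_Cx-P_Kx\rangle\le0$, and use $C\subseteq H(x,0)$. ■

The local form of our problem is to approximate the gradient of a paraboloid. On $R^m$ put

$$f(p):=\tfrac12\|p\|^2,\qquad \ell_g(p):=\langle g,p\rangle-\tfrac12\|g\|^2=f(p)-\tfrac12\|p-g\|^2 .$$

**Definition 3** *Let $E\subset R^m$ be an ellipsoid centered at $0$ and let $U$ be a convex body. A maximum $\varphi$ of finitely many affine functions, called its pieces, is **$E$-admissible** on $U$ if $\partial\varphi(p)\subseteq p+E$ for all $p\in\operatorname{int}U$. The least number of pieces of such a function is denoted by $a_E(U)$.*

Since $E$ is convex, it suffices to check the inclusion almost everywhere. Let $\vartheta_m$ be the least density of a covering of $R^m$ by equal balls [14].

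**Lemma 4** *The limit $\Delta(E):=\lim_{R\to\infty}a_E(RU)/|RU|$ exists, does not depend on $U$, and is continuous in $E$. Moreover,*

$$a_E(U)\le\Delta(E)\,|U+E|\quad\text{for every }U.\tag{3}$$

*The density $\vartheta(E):=|E|\Delta(E)$ satisfies*

$$\vartheta_m=\vartheta(B)\le\vartheta(E)\le\omega_m(\sqrt m/2)^m,\tag{4}$$

*and the last number is the supremum of $\vartheta(E)$ over all $E$.*

**Proof.** Let $\varphi$ be optimal for a convex body $V$. If $v+U\subseteq V$, then at least $a_E(U)$ pieces have slopes in $v+U+E$, because $a_E$ is translation invariant. Integration over $v$ gives

$$a_E(U)\,|\{v\mid v+U\subseteq V\}|\le a_E(V)\,|U+E| .$$

Dilating first $V$ and then $U$ shows that the limit exists and equals $\sup_Ua_E(U)/|U+E|$. Continuity follows because $\Delta$ is nonincreasing under inclusion and $\Delta(\lambda E)=\lambda^{-m}\Delta(E)$.

A piece of slope $g$ is active in $\operatorname{int}U$ only within $g+E$. These translates therefore cover $U$, and $\vartheta(E)\ge\vartheta_m$. The pieces of $\max_i\ell_{g_i}$ are active on the Voronoi cells of the points $g_i$. This gives equality for balls. It also gives the upper bound in (4), if the $g_i$ form the rectangular lattice whose cell is the largest box in $E$ parallel to its axes.

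We prove the last assertion by induction on $m$, the case $m=1$ being clear. For an ellipsoid $E'\subset R^{m-1}$ with gauge $\|\cdot\|_{E'}$, let

$$E_\lambda:=\{(p_1,p')\mid p_1^2/\lambda^2+\|p'\|_{E'}^2\le1\}.$$

Fix $\delta\in(0,1)$ and $L>0$. Take a cube $W$ so large that $a_{rE'}(W)=a_{E'}(W/r)\ge(1-\delta)\Delta(E')|W|r^{1-m}$ for $0<r\le1$. Suppose that, along a sequence $\lambda\to\infty$, there are $E_\lambda$-admissible functions $\varphi$ on $[0,L\lambda]\times W$ with at most $a$ pieces.

After adding constants and passing to a subsequence, $\lambda^{-2}\varphi(\lambda\xi,p')$ converges uniformly to a convex function of $\xi\in[0,L]$ alone, with at most $a$ pieces. Let $I$ be a maximal interval on which the limit is affine, with slope $\gamma$. Choose $\xi\in\operatorname{int}I$ with $|\gamma-\xi|>\tau_I:=(1-\delta)|I|/2$.

By convexity, the slopes $g$ of all pieces active on the slice $p_1=\lambda\xi$ satisfy $g_1/\lambda\to\gamma$. Hence different intervals use different pieces, and the restriction of $\varphi$ to the slice is $(1-\tau_I^2)^{1/2}E'$-admissible on $W$. Put

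$$c_m:=\max_{0\le\tau\le1}2\tau(1-\tau^2)^{(m-1)/2}=\frac{(2/\sqrt m)^m}{(2/\sqrt{m-1})^{m-1}} .$$

Summing over $I$ gives $a\ge(1-\delta)^2\Delta(E')|W|L/c_m$. Apply (3), let $L$ and $W$ grow, and let $\delta\to0$. We obtain $\liminf_\lambda\lambda\Delta(E_\lambda)\ge\Delta(E')/c_m$, which is the induction step. ■

For example, when $m=2$ the density $\vartheta(E)$ has minimum $2\pi/\sqrt{27}$ and supremum $\pi/2$.

To join local solutions we need nearly optimal functions that are tangent to $f$ near the boundary.

**Lemma 5** *Given $b\ge1$ and $\delta\in(0,1)$, there are $c$ and $R_0$ with the following property. Let $b^{-1}B\subseteq E\subseteq bB$ and $R\ge R_0$, and let $U$ be a convex body with inradius at least $R/b$ and diameter at most $bR$. Then there is a convex function $\varphi$ on $R^m$, locally a maximum of finitely many affine pieces, such that*

*(i) $\partial\varphi(p)\subseteq p+(1+\delta)E$ for all $p$, and $f-c\le\varphi\le f$;*

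*(ii) at most $(\Delta(E)+\delta)|U|$ pieces have slopes in $U$;*

*(iii) every point of $U$ within $\sqrt R$ of $\partial U$ is within $\delta$ of some $g\in\operatorname{int}U$ for which $\ell_g$ is a piece.*

**Proof.** Use the axes of $E$ as coordinate axes. Let $\varphi_0$ be optimal on $[0,L]^m$, where $L$ is chosen below. Extend $\varphi_0-f$ by reflections in the faces of the cube to a continuous periodic function $u_0$, normalized by $\max u_0=0$. Then $\nabla u_0\in E$ almost everywhere. On each cube of the tiling, $f+u_0$ is convex and has at most $\Delta(E)(L+2b)^m$ pieces, by (3).

Let $U'$ be the set of points of $U$ at distance at least $2\sqrt R$ from $\partial U$, and put

$$u:=\max\{u_0,\,-b^{-1}\operatorname{dist}(\cdot,R^m\setminus U')\}.$$

Then $u\le0$, $u=0$ off $U'$, and $\nabla u\in E$ almost everywhere. Let $W$ be the union of the open cubes in $U'$ on which $u=u_0$. It contains every open cube at depth at least $b^2L\sqrt m$ in $U'$.

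Mollify $u$, at a scale depending only on $b$ and $m$, to get $\bar u$ with $\nabla\bar u\in E$, $\|\nabla^2\bar u\|\le1/4$ and $|\bar u-u|\le G-1$, where $G=G(b,m)$. Choose a smooth $\chi$ with

$$|\chi|\le G,\qquad\|\nabla\chi\|\le\delta/(2b),\qquad\|\nabla^2\chi\|\le1/4,$$

equal to $G$ off $W$ and to $-G$ at distance at least $s_0$ from the complement of $W$. Mollifying a two-valued function achieves this with $s_0=s_0(b,\delta,m)\ge1$.

The Hessian of $F:=f+\bar u+\chi$ lies between $I/2$ and $3I/2$. Let $\psi$ be the maximum of the tangent planes of $F$ at the points of a grid $\eta Z^m$. A plane active at $p$ touches $F$ within $O(\eta)$ of $p$. So, for small $\eta=\eta(b,\delta,m)$, we have $F-1/2\le\psi\le F$ and $\partial\psi(p)\subseteq p+(1+\delta)E$. Define

$$\varphi:=\max\{f+u,\psi\}-G .$$

Near the complement of $W$ this equals $\psi-G$. Hence it is locally convex everywhere, and therefore convex. Assertion (i) follows with $c=bL\sqrt m+G$.

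For large $R$ we have $F=f+G$ within $3\sqrt R/2$ of $\partial U$. This gives (iii) if $\eta$ is small in terms of $b$ and $\delta$.

Finally, pieces with slopes in $U$ are active only in $U+2E$, and no piece of $\psi$ is active where $\chi=-G$. The number in (ii) is therefore at most

$$\Delta(E)(1+2b/L)^m|U|+\eta^{-m}|U|\,O\big(s_0/L+(L+\sqrt R)/R\big).$$

Since $\eta$ and $s_0$ do not depend on $L$, we may choose first $L$ and then $R_0$. ■

We now define the limit constant. On $\Sigma$ the function $\mu(x):=\langle\nu(x),x\rangle/\rho$ has a positive lower bound. By Rademacher's theorem, $P_C|_\Sigma$ is differentiable at almost every $x\in\Sigma$. At such a point $P_C$ itself is differentiable, because

$$P_C(x'+\tau\nu(x))=P_Cx'+O(|\tau|\,\|x'-x\|)$$

for small $\tau$ and $x'\in\Sigma$ near $x$. The derivative is symmetric, has spectrum in $[0,1]$, and annihilates $\nu(x)$. Let $T=T(x)$ be its restriction to $\nu(x)^\perp\cong R^m$, and let $S:=(T-T^2)^{1/2}$. Put

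$$\Theta(x):=\omega_m^{-1}\,\vartheta(S^{-1}B)\det(T-T^2)\,\mu(x)=\Delta(S^{-1}B)\,\mu(x)\det S,\tag{5}$$

with $\Theta(x):=0$ if $\det S=0$.

**Theorem 6** *For every nonempty compact convex set $C\subset\{\|x\|<\rho\}$,*

$$\lim_{\varepsilon\to0}\varepsilon^{n-1}M(C,\varepsilon)=\mathcal A(C):=\int_\Sigma\Theta\,d\sigma .$$

**Proof.** *Step 1: local coordinates.* Let $P_C$ be differentiable at $x_0\in\Sigma$, and let $D:=\operatorname{dist}(x_0,C)$. Take orthonormal coordinates with origin $P_Cx_0$ and last axis $\nu(x_0)$. Write points near $x_0$ and points near the origin as

$$x=(\varepsilon y,\;D+\varepsilon\eta),\qquad w=(\varepsilon q,\;-\varepsilon^2z/D).$$

All estimates below are uniform for bounded $(y,\eta)$.

Integrating the gradient of the squared distance gives

$$\operatorname{dist}^2(x,C)=(D+\varepsilon\eta)^2+\varepsilon^2\langle(I-T)y,y\rangle+o(\varepsilon^2).$$

Comparing this with $\|x-P_Cx\|^2$, we find that $P_Cx$ has coordinates

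$$q=Ty+o(1),\qquad z=\tfrac12\|Sy\|^2+o(1).\tag{6}$$

For a polyhedron $K$, let $\phi(q)$ be the least $z$ for which $(q,z)$ represents a point of $K$. Suppose that $P_Kx=O(\varepsilon)$ has coordinates $(q,z)$. The projection inequality says that $z=\phi(q)$ and $y-q\in\lambda\,\partial\phi(q)$, with $\lambda=1+O(\varepsilon)$. Since $\operatorname{prox}_\phi:=(I+\partial\phi)^{-1}$ is nonexpansive,

$$q=\operatorname{prox}_\phi y+O(\varepsilon).\tag{7}$$

Suppose now that $\det S\ne0$. Put $E:=S^{-1}B$, $J:=T^{-1}S$, $p:=Jq$ and $\varphi(p):=\phi(q)$. The relation $q=\operatorname{prox}_\phi y$ means that $y=q+Jg$ for some $g\in\partial\varphi(p)$. Since $SJ=I-T$, it gives

$$Ty-q=S(g-p),\qquad Sy-p=(I-T)(g-p).\tag{8}$$

By (6), the half-space $H(x,\varepsilon^2\gamma)$ is described, up to $o(1)$ in the coefficients, by

$$z\ge\ell_{Sy}(p)-\gamma.\tag{9}$$

*Step 2: the lower bound.* Let $K$ realize $M(C,\varepsilon)$. For small $\varepsilon$, convexity gives $K\subseteq C+\varepsilon B$, so $K$ lies inside $\Sigma$. For each defining half-space, choose a point of $K$ on its boundary and follow the outer normal from there to $\Sigma$. Call the endpoint the *mark* of the half-space.

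Fix $\delta\in(0,1)$ and a point $x_0$ with $\det S\ne0$. By (6) and (7), $\|\operatorname{prox}_\phi y-Ty\|\le1+o(1)$ on bounded sets. For bounded $q$, Brouwer's theorem gives a solution of $\operatorname{prox}_\phi y=q$ in $T^{-1}(q+2B)$. The set of all solutions is convex and avoids the boundary of this ellipsoid, so it lies inside it. By (8), on any fixed bounded set and for small $\varepsilon$,

$$\emptyset\ne\partial\varphi(p)\subseteq p+(1+\delta)E .$$

A piece of slope $g$ that is active there comes from one of the half-spaces. The set where it is active is convex, so it lies in $g+2E$. Its mark has coordinate $y=q+Jg+o(1)$ with $Jq\in g+2E$. By (8), $Sy$ is within a distance depending only on $x_0$ of every point at which the piece is active.

The $y$-coordinates of the cap $\Sigma\cap(x_0+R\varepsilon B)$ converge to $RY_0$, where $Y_0$ is an ellipsoid of volume $\mu(x_0)\omega_m$. So, for small $\varepsilon$, this cap contains at least $a_{(1+\delta)E}((R-c)SY_0)$ marks, where $c=c(x_0)$.

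The integral over $x_0$ of the number of marks in the cap is $M(C,\varepsilon)\,\omega_m(R\varepsilon)^m(1+o(1))$. Apply Fatou's lemma as $\varepsilon\to0$, and again as $R\to\infty$. We get

$$\liminf\varepsilon^mM(C,\varepsilon)\ge(1+\delta)^{-m}\mathcal A(C).$$

*Step 3: the upper bound.* Fix $\delta\in(0,1)$. By the theorems of Egorov and Lusin, there is a compact $Z\subseteq\Sigma$ with $\sigma(\Sigma\setminus Z)<\delta$ on which $P_C$ is uniformly differentiable, its derivative is continuous, and the nonzero values of $\det S$ are bounded away from zero.

Divide $\Sigma$ into the Voronoi cells $V$ of a maximal $R\varepsilon$-separated set. A finite family of half-spaces $H(x,\gamma)$ with $x\in V$ is said to *serve* $V$ if $\|P_K-P_C\|\le(1+2\delta)\varepsilon$ on $V$ whenever $K$ is the intersection of this family with any half-spaces $H(x',\gamma')$, $x'\in\Sigma\setminus\operatorname{int}V$. By Lemma 2(i), an $\varepsilon$-net serves $V$ with $O(\varepsilon^{-m}\sigma(V))$ half-spaces, the constant depending only on $n$.

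*Claim.* For $R$ large and then $\varepsilon$ small, every cell containing a point $x_0\in Z$ is served by at most $(\Theta(x_0)+2\delta)\varepsilon^{-m}\sigma(V)$ half-spaces.

Granting the claim, intersect the families of all cells, using nets for the cells that miss $Z$. Lemma 2(ii) and the continuity of $\Theta$ on $Z$ give

$$\limsup\varepsilon^mM(C,(1+2\delta)\varepsilon)\le\mathcal A(C)+O(\delta),$$

and the theorem follows.

It suffices to prove the claim along sequences $\varepsilon\to0$ for which the points $x_0$, the coordinate frames and the rescaled cells converge. The $y$-coordinates of $V$ then converge to a convex body $Y$ with inradius and diameter comparable to $R$, and $|Y|=\mu\lim\varepsilon^{-m}\sigma(V)$. By the choice of $Z$, Step 1 holds with the limiting $T$.

Suppose first that $\det S=0$. Then $T$ has an eigenvector $v$ with eigenvalue $0$ or $1$. Choose $O(R^{m-1})$ segments in $\operatorname{int}Y$, parallel to $v$, such that every point of $Y$ is within $1/2$ of one of them. Take the half-spaces $H(x,0)$ at the points of $V$ corresponding to their ends.

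Place such a segment at any bounded height $\eta$. Its ends are within $O(\varepsilon^2)$ of normal rays on which $P_K=P_C$. After rescaling, $2P_C-I$ tends to an affine isometry on the segment, while $2P_K-I$ is nonexpansive and has the same limits at the ends. By strict convexity of the norm, $P_K-P_C=o(\varepsilon)$ on the whole segment. Lemma 2(i) now shows that the family serves $V$, and for large $R$ it is small enough.

Suppose next that $\det S\ne0$. Apply Lemma 5 to $U:=SY$, with a tolerance $\delta'\le\delta$ that is small in terms of $Z$. Each piece with slope $g\in\operatorname{int}U$ has the form $\ell_g-\gamma$ with $\gamma\ge0$. For each of them take $H(x_g,\varepsilon^2\gamma)$, where $x_g\in V$ has coordinate $y=S^{-1}g$. By Lemma 5(ii) and (5), the number of half-spaces is as claimed.

Let $x\in V$. If $Sy$ is within $\sqrt R$ of $\partial U$, then by Lemma 5(iii) $x$ is within $\varepsilon$ of a point $x_g$ with $\gamma=0$, and Lemma 2(i) applies.

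Otherwise, let $w$ be the projection of $x$ onto the intersection of our family alone. Lemma 2(iii), used at one of the $x_g$, and Lemma 2(i) give $w=O(\varepsilon)$. Put $q:=\operatorname{prox}_{\varphi\circ J}\,y$ and $p:=Jq$. By (8), $p$ is within a distance independent of $R$ from $Sy$, so all pieces active near $p$ were retained. By (7) and (9), $w$ has coordinates $(q,\varphi(p))+o(1)$. Then (6) and (8) give

$$\|w-P_Cx\|\le(1+\delta+o(1))\varepsilon .$$

It remains to show that the other half-spaces contain $w$, for then $w=P_Kx$. We may assume that $w\notin C$. Consider

$$X:=\{x'\notin C\mid\operatorname{dist}(x',C)+\langle\nu(x'),w-x'\rangle\ge0\},$$

the set of those $x'$ for which $w\notin\operatorname{int}H(x',0)$. By convexity of the distance function, $X$ is star-shaped about $w$. It is also a union of open normal rays. Retracting along these rays shows that $X\cap\Sigma$ is connected.

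The set $X\cap\Sigma$ contains a point $x_g$, because one of our half-spaces is active at $w$. It misses $\partial V$ by (9), since for $g'\in\partial U$ and large $R$,

$$\ell_{g'}(p)=f(p)-\tfrac12\|p-g'\|^2<f(p)-c-1\le\varphi(p)-1 .$$

Hence $X\cap\Sigma\subseteq\operatorname{int}V$, and the claim is proved. ■

If $C$ is a body with $C^2$ boundary and principal curvatures $\kappa_j$, then $T$ has eigenvalues $1/(1+D\kappa_j)$, where $D$ is the length of the normal segment from $\partial C$ to $\Sigma$. The map $P_C:\Sigma\to\partial C$ has Jacobian $\mu\det T$, so

$$\mathcal A(C)=\frac1{\omega_m}\int_{\partial C}\vartheta(S^{-1}B)\prod_{j=1}^m\frac{D\kappa_j}{1+D\kappa_j}>0.\tag{10}$$

In the plane $\vartheta\equiv1$, and the formula is explicit. For $n\ge3$ we have not computed $\vartheta(E)$ for individual nonround $E$. By (4), omitting $\vartheta$ changes $\mathcal A(C)^{1/m}$ by a factor of at most $\sqrt{\pi e/2}<2.07$, in every dimension.

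**Corollary 7** *We have $\mathcal A(C)\le4^{-m}\vartheta_m\,\sigma(\Sigma)/\omega_m$, with equality if and only if $C=\{\|x\|\le\rho/2\}$.*

**Proof.** Since $S\le I/2$, we have $\det S\le2^{-m}$ and $\Delta(S^{-1}B)\le\Delta(2B)=2^{-m}\vartheta_m/\omega_m$. Also $\mu\le1$. This gives the inequality.

Equality holds exactly when $\mu=1$ and $T=I/2$ almost everywhere. If $\mu\equiv1$, the distance to $C$ is constant on $\Sigma$, so $C$ is a ball about the origin. For a ball of radius $r$ about the origin, $\mu\equiv1$ and $T=(r/\rho)I$. ■

**Corollary 8** *Let $\mathcal A(C)>0$, $\tau_k\in(0,1)$ and $M_k\to\infty$. There are polyhedra $K_k\supseteq C$, defined by at most $M_k$ half-spaces, that satisfy (2) for all radii if and only if $\sum_k\tau_kM_k^{-1/(n-1)}<\infty$.*

**Proof.** Combine Theorem 6 with Lemma 2(ii). ■

## 3 Averaged supersets

A superset with facets of size $\eta$ has Hausdorff error of order $\eta^2$ but projection error of order $\eta$. The larger error oscillates from facet to facet, so it can cancel in an average. We use this first for smooth bodies and then, more efficiently, for balls.

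**Theorem 9** *If $\mathcal A(C)>0$, then $\overline M(C,\varepsilon)\ge c\,\varepsilon^{-(n-1)/2}$ for some $c>0$ and all small $\varepsilon$. If $C$ is a body with $C^3$ boundary and positive principal curvatures, then*

$$\overline M(C,\varepsilon)=O\big(\varepsilon^{-(n+1)/2}\log(1/\varepsilon)\big).$$

**Proof.** An average of the $P_{K_i}$ fixes every point of $K:=\bigcap_iK_i$. Hence $K\subseteq C+\varepsilon B$ for small $\varepsilon$, and Lemma 2(iii) gives $\overline M(C,\varepsilon)\ge M(C,\sqrt{2\rho\varepsilon})$. Theorem 6 yields the lower bound.

For the upper bound, let $h$ be the support function of $C$. It is $C^3$ away from $0$, and for unit vectors $g,g'$ the number $h(g')-\langle g',\nabla h(g)\rangle$ is comparable to $\|g-g'\|^2$. Take an $\eta$-net of the unit sphere with $O(\eta^{-m})$ points, and rotate it by a Haar-distributed element of $SO(n)$. Call the rotated points $g_i$, and put

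$$K:=\{w\mid\langle g_i,w\rangle\le h(g_i)\text{ for all }i\}.$$

A point $w\in\partial K$ has the form $\nabla h(g)+\tau g$ with $\|g\|=1$ and $\tau\ge0$. The constraint whose normal is nearest to $g$ gives $\tau=O(\eta^2)$. Every constraint active at $w$ then has $g_i=g+O(\eta)$.

Fix $x\notin C$ in a bounded set. Write $\nu=\nu(x)$, $D=\operatorname{dist}(x,C)$ and $e=P_Kx-P_Cx$, and let $\Pi$ be the projection onto $\nu^\perp$. By Lemma 2(iii),

$$e=O(\eta),\qquad\langle e,\nu\rangle=O(\eta^2).\tag{11}$$

Consequently $x-P_Kx=\sum_i\lambda_ig_i$, where $\lambda_i\ge0$, $\sum_i\lambda_i=O(1)$, and $g_i=\nu+O(\eta)$ whenever $\lambda_i>0$. These multipliers attain the maximum in the duality formula

$$\tfrac12\operatorname{dist}^2(x,K)=\max_{\lambda\ge0}\Big\{\sum_i\lambda_i\big(\langle g_i,x\rangle-h(g_i)\big)-\tfrac12\Big\|\sum_i\lambda_ig_i\Big\|^2\Big\}.$$

The left-hand side is therefore a Lipschitz function of the rotation, and the last term in the braces does not depend on the rotation. So the derivative along a skew-symmetric matrix $\Xi$ is, almost everywhere, $\sum_i\lambda_i\Gamma(g_i)$, where $\Gamma(g):=\langle\Xi g,x-\nabla h(g)\rangle$.

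The function $\Gamma$ is $C^2$, and $x-\nabla h(\nu)=D\nu$. Thus $\Gamma(\nu)=0$, and the differential of $\Gamma$ at $\nu$ on $\nu^\perp$ is $v\mapsto-\langle\Xi\nu,(DI+\nabla^2h(\nu))v\rangle$. Since $\sum_i\lambda_i\Pi g_i=-\Pi e$, the derivative equals

$$\langle\Xi\nu,(DI+\nabla^2h(\nu))\Pi e\rangle+O(\eta^2).$$

Its mean is zero, by invariance of Haar measure. The vector $\Xi\nu\in\nu^\perp$ is arbitrary, and $DI+\nabla^2h(\nu)$ is uniformly invertible on $\nu^\perp$. Together with (11), this shows that the mean of $e$ is $O(\eta^2)$.

Now average $c\,\eta^{-2}\log(1/\eta)$ independent copies of $e$, with $c$ large. Take an $\eta^2$-net of the ball of radius $1/\eta$; it has polynomially many points in $1/\eta$. By Hoeffding's inequality, with positive probability the average differs from its mean at every net point $x$ by at most $\eta$ times the largest possible value of $\|e(x)\|$.

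By (11) and Lemma 2(i), the average is then $O(\eta^2)$ on every fixed ball. We have used $O(\eta^{-m-2}\log(1/\eta))$ half-spaces, and we take $\eta$ to be a small multiple of $\sqrt\varepsilon$. ■

**Theorem 10** *If $C$ is a ball of positive radius, then $\overline M(C,\varepsilon)=O(\varepsilon^{-(2n-1)/4})$.*

**Proof.** We may take $C$ to be the unit ball. Let $\alpha:R\to[0,\pi/2]$ be smooth and nondecreasing, equal to $0$ on $(-\infty,0]$ and to $\pi/2$ on $[1,\infty)$. Put $u:=(\cos\alpha,\sin\alpha)$.

For vectors $v_j=(v_{j1},v_{j2})\in R^2_+$ define recursively

$$[v_1]:=v_1,\qquad[v_1,\dots,v_j]:=(v_{j1}[v_1,\dots,v_{j-1}],\,v_{j2})\in R^{j+1}.$$

This bracket is affine in each entry. By induction, if all $\langle v_j,v_j'\rangle\le1$, then the two brackets have inner product at most $1$, with equality if all $\langle v_j,v_j'\rangle=1$. The smooth map $\Psi(\xi):=[u(\xi_1),\dots,u(\xi_m)]$ parametrizes the nonnegative part of the unit sphere.

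For $\zeta\in[0,1)$ let $G:=\eta(\zeta+Z)$, and define

$$K_\zeta:=\{w\mid\langle\Psi(\xi),(|w_1|,\dots,|w_n|)\rangle\le1\text{ for all }\xi\in G^m\}.$$

This is a superset of $C$ defined by $O(\eta^{-m})$ distinct half-spaces.

Let $v'$ be the piecewise linear interpolant of $u$ on $G$. Let $v$ be the piecewise linear function whose value at a midpoint $a\in G+\eta/2$ is the common point of the two adjacent tangents,

$$v(a)=\frac{u_++u_-}{1+\langle u_+,u_-\rangle},\qquad u_\pm:=u(a\pm\eta/2).$$

Both $v$ and $v'$ equal $u+O(\eta^2)$. Also $\langle v(a),u(\xi)\rangle\le1$ for all real $a$ and all $\xi\in G$.

Call $(a,b)$ a *staircase point* if $|a-b|\le\eta/2$ and either $b\in G$ or $a\in G+\eta/2$. At such a point $\langle v(a),v'(b)\rangle=1$. So, for staircase points $(a_j,b_j)$, the point $w:=[v(a_1),\dots,v(a_m)]$ lies in $K_\zeta$, and $g:=[v'(b_1),\dots,v'(b_m)]$ is an outer normal to $K_\zeta$ at $w$.

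Points of $C$ are fixed by all the projections, so by symmetry it suffices to consider $x=r\Psi(\xi)$ with bounded $r\ge1$. Choose staircase points with $a_j+(r-1)b_j=r\xi_j$. Taylor's formula gives $w+(r-1)g=x+O(\eta^2)$. The left-hand side projects to $w$, and hence

$$P_{K_\zeta}x=\Psi(\xi)+\Psi'(\xi)(a-\xi)+O(\eta^2).$$

Here $a_j-\xi_j=\eta\,z_r(\xi_j/\eta-\zeta)$, where $z_r$ is continuous, odd, $1$-periodic and piecewise linear, with slopes $r-1$ and $-1$ and at most two kinks per period. Its mean is zero and its $k$-th Fourier coefficient is $O(k^{-2})$.

Averaging over $L$ equally spaced values of $\zeta$ retains only the frequencies divisible by $L$. The average of the projections is therefore $P_Cx+O(\eta L^{-2}+\eta^2)$. With $L=\lceil\eta^{-1/2}\rceil$, the error is $O(\eta^2)$ and the number of half-spaces is $O(\eta^{-m-1/2})$. ■

In both proofs the family built for a given $\eta$ has error $O(\eta^2)$ on every fixed ball. It can therefore be used in (1).

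**Algorithm 11 (Perturbed projections with averaged supersets)**

***Initialization:*** *Choose any $x^0$, numbers $\tau_k\in(0,1)$, and mesh sizes $\eta_k\to0$.*

***Iterative step:*** *Form $N_k$ from (1) by replacing the projections onto some of the sets, each a compact $C^3$ body of positive curvature, by the averages of mesh $\eta_k$ constructed above. Put $x^{k+1}=(1-\tau_k)x^k+\tau_kN_k(x^k)$.*

**Corollary 12** *If $N$ has a fixed point, $\sum_k\tau_k(1-\tau_k)=\infty$ and $\sum_k\tau_k\eta_k^2<\infty$, then the iterates of Algorithm 11 converge to a fixed point of $N$.*

**Proof.** Splitting a weight among several sets does not change the bound on $s$, so $N_k$ is nonexpansive [7, Lemma 13]. On each ball, $\sup\|N_k-N\|=O(\eta_k^2)$.

The generalized Krasnoselskii–Mann theorem ([17]; [7, Theorem 12]) gives convergence to a fixed point of $N$, when one exists, if nonexpansive $N_k$ converge pointwise to $N$, $\sum_k\tau_k(1-\tau_k)=\infty$, and $\sum_k\tau_k\sup\|N_k-N\|<\infty$ on each ball. All these conditions hold. ■

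## Appendix: A lower bound for the disc

We show that Theorem 10 is sharp in the plane. In particular, averaging cannot reach the order $\varepsilon^{-1/2}$ of Hausdorff approximation.

**Theorem 13** *If $n=2$ and $C$ is a disc of positive radius, then $\overline M(C,\varepsilon)\ge c\,\varepsilon^{-3/4}$ for some $c>0$ and all small $\varepsilon$.*

**Proof.** We may assume that $C$ is the unit disc and $1<r_1<r_2<\rho$. Let $\sum_i\alpha_iP_{K_i}$ have error at most $\varepsilon$ and use $M$ half-planes. Put $u(\theta):=(\cos\theta,\sin\theta)$, and let $R_i$ be the radial function of $K_i\cap\rho B$. Since

$$\langle P_{K_i}(\rho u),u\rangle\ge\rho-\operatorname{dist}(\rho u,K_i)\ge R_i,$$

we have $\sum_i\alpha_i(R_i(\theta)-1)\le\varepsilon$ for all $\theta$.

If $K_i\not\subseteq r_1B$, convexity bounds $\int(R_i-1)\,d\theta$ below by a positive constant. Such sets have total weight $O(\varepsilon)$. We discard them, which changes the weighted sum of projections by $O(\varepsilon)$.

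To a point $w$ on an edge with outer normal $u(\phi)$, assign the pair $(\phi,y)$ with $y:=\langle w,u'(\phi)\rangle$. Let $\Lambda$ be the image of arclength on the remaining polygons, weighted by the $\alpha_i$. It is a sum of at most $M$ uniform measures on segments $\{\phi\}\times[y_-,y_+]$. We have $y^2\le\|w\|^2-1$, and arclength is at most $r_1^2$ times polar angle. Hence

$$\int y^2\,d\Lambda=O(\varepsilon).\tag{12}$$

For $r\in[r_2,\rho]$, the curve $w_i(\theta):=P_{K_i}(ru(\theta))$ runs once around $\partial K_i$, and $\sin(\theta-\phi)=y/r$ on the edges. For a periodic Lipschitz function $F$ it follows that

$$\sum_i\alpha_i\int F\,\langle u',w_i'\rangle\,d\theta=\int F\big(\phi+\arcsin(y/r)\big)\sqrt{1-y^2/r^2}\;d\Lambda .$$

Integrate by parts on the left, where $\sum_i\alpha_iw_i=u+O(\varepsilon)$, and use (12) on the right. For all $\lambda\in[1/\rho,1/r_2]$ we obtain

$$\int F(\phi+\lambda y)\,d\Lambda=\int F\,d\theta+O\big(\varepsilon(\|F\|_\infty+\|F'\|_\infty)\big).\tag{13}$$

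In particular $\Lambda$ has mass $2\pi+O(\varepsilon)$. Let $\lambda_0$ be the midpoint of this interval.

Choose a real odd function $G_0(y)=\int\widehat G_0(\xi)e^{i\xi y}d\xi$ with $G_0'(0)=1$, where $\widehat G_0$ is smooth and supported in $[-1,1]$. Put $\eta:=c_1\sqrt\varepsilon$ and $G(y):=\eta G_0(y/\eta)$. Since $G'\ge1-O(y^2/\eta^2)$, (12) gives $\int G'\,d\Lambda\ge1$ for a large constant $c_1$.

Let $\delta>0$. Consider the at most $2M$ values of $\phi+\lambda_0y$ at the ends of the segments. Mollifying the indicator of their $\delta/M$-neighborhood gives a periodic function $b$ that equals $1$ at these values and satisfies

$$0\le b\le1,\qquad\|b\|_1\le4\delta,\qquad\|b'''\|_\infty=O((M/\delta)^3).$$

Integration along each segment yields

$$\int\partial_y\big[b(\phi+\lambda_0y)G(y)\big]\,d\Lambda=\int G'\,d\Lambda\ge1.\tag{14}$$

We bound the left-hand side from above by a smooth dyadic decomposition $b=b_0+\sum_Qb_Q$. The part $b_0$ has frequencies $O(1/\eta)$. For $Q=2^jc_2/\eta$, $j\ge0$, we have $\widehat b_Q(k)=\chi(k/Q)\widehat b(k)$, with $\chi$ smooth and supported in $1/2\le|\xi|\le2$. We use the standard fact that a multiplier $\psi(k/Q)$, with $\psi$ supported in $[-2,2]$, is convolution with a kernel of $L^1$-norm $O(\|\psi\|_{C^2})$.

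The integrand that $b_0$ contributes to (14) is bounded by a constant times $F(\phi+\lambda_0y)$, where $F:=|b_0|+\eta|b_0'|$. By (13), its integral is $O(\delta+\varepsilon/\eta)$.

For the other parts, the substitution $\xi=\eta k(\lambda-\lambda_0)$ in the Fourier integral of $G_0$ gives

$$b_Q(\phi+\lambda_0y)G(y)=\int F_{Q,\lambda}(\phi+\lambda y)\,d\lambda,$$

$$\widehat F_{Q,\lambda}(k)=\eta^2|k|\,\widehat G_0\big(\eta k(\lambda-\lambda_0)\big)\,\chi(k/Q)\,\widehat b(k).$$

Only values with $|\lambda-\lambda_0|\le2/(Q\eta)$ occur, and (13) applies to them if $c_2$ is large. The multiplier bound, applied to $b$ and to $b'''$, gives

$$\|F_{Q,\lambda}''\|_\infty=O\big(\eta^2Q^3\min\{1,(M/(\delta Q))^3\}\big).$$

Apply (13) to $F'_{Q,\lambda}$, which has mean zero, and integrate over $\lambda$. The contribution of $b_Q$ to (14) is $O(\varepsilon\eta Q^2\min\{1,(M/(\delta Q))^3\})$. Summing over $Q$, we arrive at

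$$1\le c\,\big(\delta+\sqrt\varepsilon+\varepsilon^{3/2}M^2/\delta^2\big),$$

with $c$ independent of $\delta$, $M$ and $\varepsilon$. Fixing a small $\delta$ completes the proof. ■
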